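# The price of an unknown second-order exponent in Gaussian inference about heavy-tailed extreme expectiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence intervals for extreme expectiles are usually obtained by removing an estimated bias and attaching a Gaussian standard error. We determine how accurate and how short such intervals can simultaneously be. The observations are independent, with tail index in a compact subset of $(0,1)$ and a square-integrable left tail. Their survival function has a second-order term whose exponent is unknown within a known range $[r_0,r_1]$, and a remainder of known order $r_1$. The target level is within $O(1/n)$ of 1.

Suppose that a studentized estimator is within Kolmogorov distance $n^{-a}$ of the Gaussian law, uniformly over this model. We prove that its standard error at Pareto distributions is, up to logarithmic factors, at least the usual extrapolation factor times $n^{-r_1/(1+2r_1)+a\omega}$. Here $\omega$ is a harmonic measure given by an arcsine formula. We construct an estimator that attains this bound throughout the model. Both results hold for $a$ in an explicit interval $(0,a^\star]$. When the second-order exponent is known, $\omega$ is replaced by $1/(1+2r_1)$, which is strictly smaller if $r_0<r_1$. Estimating this exponent therefore changes the optimal rate, and no variance correction can make up for it. The same results hold for extreme quantiles and for the tail index.

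**Keywords:** Berry–Esseen bound, Bias correction, Expectiles, Extreme values, Harmonic measure, Minimax theory

## 1 Introduction

A risk measure evaluated at the edge of the data is of little use without a reliable statement of its uncertainty. This applies in particular to expectiles (Newey and Powell, 1987), which owe their place in risk management to being both coherent and elicitable (Bellini et al., 2014; Ziegel, 2016). For a loss $Y$ with mean $\mu$ and a level $\tau\in(1/2,1)$, the expectile $\xi_\tau$ is the unique solution of

$$\mathbb E(Y-\xi_\tau)_+=\theta(\xi_\tau-\mu),\qquad \theta=\frac{1-\tau}{2\tau-1}.\tag{1.1}$$

Extrapolated estimators of $\xi_\tau$ for heavy tails were introduced by Daouia et al. (2018). Girard et al. (2022) reduced their bias, and Padoan and Stupfler (2022) and Daouia et al. (2023) corrected their variance, in order to bring the coverage of Gaussian intervals close to its nominal value. The coverage theorems of Daouia et al. (2023) are pointwise, give no rate, and assume that the second-order bias is negligible. Their variance also omits the uncertainty in the estimated second-order parameters $b$ and $\rho$, whose treatment they leave open. It is thus not known how much accuracy bias reduction and variance correction can deliver, or what the estimation of these parameters costs.

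More is known about the tail index. Bias reduction with an estimated $\rho$ was studied by Feuerverger and Hall (1999) and Caeiro et al. (2005, 2009), among many others. Pointwise coverage expansions for the Hill estimator are given by Cheng and Peng (2001) and Haeusler and Segers (2007). Minimax estimation goes back to Hall and Welsh (1984) and Drees (2001). Intervals whose coverage is uniformly *at least* nominal are constructed by Carpentier and Kim (2014) and Sasaki and Wang (2024). The closest work is Zhou (2026), who treats $\rho$ as a weakly identified parameter in a density version of our model, and obtains conservative sets of nearly minimax length. None of these results gives the length required for coverage to be uniformly *close* to nominal.

The present paper finds this length for Gaussian inference. In the model of Section 2, where $-\rho\in[r_0,r_1]$ and the remainder has order $r_1$, it is governed by

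$$\omega=\frac2\pi\arcsin\left(\sin\frac{\pi}{2(1+2r_1)}\Big/\sin\frac{\pi(1+2r_0)}{2(1+2r_1)}\right).\tag{1.2}$$

Let $1-\tau=O(1/n)$ and $0<a\le a^\star$, with $a^\star$ given in (2.2). A uniform Gaussian approximation error of $n^{-a}$ requires a worst-case standard error of order $n^{-r_1/(1+2r_1)+a\omega}$, up to the extrapolation factor and logarithms, and this order is attained. If $\rho$ is known, the same statement holds with $1/(1+2r_1)$ in place of $\omega$. On this scale, estimating $b$ is free, whereas estimating $\rho$ costs a power of $n$.

The optimal estimator does not rely on the joint law of the second-order estimators and the other tail statistics. It applies a filter whose response is small at every admissible exponent at once, so that the error of a pilot estimate of $(b,\rho)$ is suppressed even when $\rho$ cannot be estimated consistently. The lower bound shows that every accurate procedure, linear or not, implicitly defines a filter of this kind.

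Several ingredients are borrowed. Kernel estimators of the tail index originate in Csörgő et al. (1985). The comparison of bias correction with undersmoothing through coverage error follows Hall (1992) and Calonico et al. (2018), and optimal bias–variance trade-offs were studied by Low (1995). Complex-analytic interpolation inequalities were used to find statistical rates by Polyanskiy et al. (2017). An arcsine exponent of the form taken by (1.2) as $r_1\to\infty$ occurs in the deterministic extrapolation problem of Brown and Grabovsky (2024).

Section 2 describes the model. Section 3 constructs the estimator and Section 4 gives the lower bound. Section 5 isolates the cost of estimating $\rho$ and treats quantiles and the tail index. Appendix A deals with the pilot estimators, Appendix B with the filters, and Appendix C contains the proofs of the main results.

## 2 Statistical framework and measure of accuracy

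Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with survival function $\overline F=1-F$. Fix known constants $0<r_0\le r_1$, $0<\gamma_0<\gamma_1<1$ and $M\ge2$. For

$$\vartheta=(\gamma,r,c_1,c_2)\in\Theta=[\gamma_0,\gamma_1]\times[r_0,r_1]\times[1/M,M]\times[-M,M],$$

put $S_\vartheta(y)=c_1y^{-1/\gamma}+c_2y^{-(1+r)/\gamma}$. The model $\mathcal F$ consists of all $F$ such that $\mathbb E\min(Y,0)^2\le M$ and, for some $\vartheta\in\Theta$,

$$|\overline F(y)-S_\vartheta(y)|\le My^{-(1+r_1)/\gamma}\quad\text{for all }y\ge1.\tag{2.1}$$

This is a third-order model. It requires neither a density nor a finite variance. When $c_2\ne0$ and $r<r_1$, it implies the usual second-order condition with auxiliary function $A(t)=b\gamma t^\rho$, where $\rho=-r$ and $b=-rc_2c_1^{-1-r}$. For example, if $r_1=2r_0$, any Fréchet, Burr or Student distribution with $\gamma\in[\gamma_0,\gamma_1]$ and $\rho\le-r_0$ belongs to $\mathcal F$ for $M$ large enough.

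We consider all levels $\tau\in[1-M/n,1)$, however extreme, and set

$$k=n^{2r_1/(1+2r_1)},\qquad \ell=\log\frac{k}{n\theta},\qquad \omega_0=\frac1{1+2r_1}.$$

Since $(k/n)^{r_1}=k^{-1/2}$, the number $k$ is the effective sample size at which the remainder and the noise balance. The quantity $\ell\ge\log k-O(1)$ is the extrapolation factor.

A *Gaussian procedure* is any pair of positive statistics $(\widehat\xi,\widehat s)$, possibly randomized. It produces the intervals $[\widehat\xi\exp(\pm\widehat s\,\Phi^{-1}(1-\alpha/2))]$, which is the form of all the intervals in Daouia et al. (2023). Its error is

$$\operatorname{Err}_\tau(\widehat\xi,\widehat s)=\sup_{F\in\mathcal F}\ \sup_{t\in\mathbb R}\left|\mathbb P_F\left(\frac{\log(\widehat\xi/\xi_\tau)}{\widehat s}\le t\right)-\Phi(t)\right|,$$

the largest coverage error of its one-sided confidence limits. We study errors down to $n^{-a^\star}$, where

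$$a^\star=\min\left\{\frac{r_1}{(1+2r_1)(1+\omega)},\ r_0,\ \gamma_0+\frac1{4r_1}\right\}.\tag{2.2}$$

Because $\omega_0\le\omega<1$ and $k=n^{1-\omega_0}$, every $\delta\in[n^{-a^\star},1)$ satisfies

$$k^{-1/2}\delta^{-\omega}\le\delta\qquad\text{and}\qquad k^{-a^\star}\le\delta^{1-\omega_0}\le\delta^{1-\omega}.\tag{2.3}$$

Throughout, $T=\log(1/\delta)$. Positive constants $c$ and $C$ may change from line to line, but do not depend on $n$, $\tau$ or $F\in\mathcal F$. The notation $\widetilde O(\cdot)$ hides such a constant and a fixed power of $\log n$.

## 3 Bias-reduced and variance-corrected filter-based inference

Fix $a\in(0,a^\star]$ and let $\delta=n^{-a}$. We split the sample into two parts, of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$.

Let $\overline F_{n_1}$ be the empirical survival function of the first part. The pilot estimate $\bar\vartheta=(\bar\gamma,\bar r,\bar c_1,\bar c_2)$ is any measurably chosen $\vartheta\in\Theta$ satisfying

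$$|\overline F_{n_1}(y)-S_\vartheta(y)|\le My^{-(1+r_1)/\gamma}+(\log n)^2\left(\sqrt{y^{-1/\gamma}/n}+1/n\right)\quad\text{for all }y\ge1.\tag{3.1}$$

Let $\bar\mu$ be the average of the first $n_1$ observations, each clipped to $[-\sqrt n,n^{\bar\gamma}]$. Put

$$\bar\lambda=1+\bar r,\qquad \bar d_2=\bar c_2(k/n)^{\bar r},\qquad y(v)=\left((n/k)e^v\right)^{\bar\gamma}.$$

For $i>n_1$, define $V_i$ by $Y_i=y(V_i)$, with $V_i=-\infty$ if $Y_i\le0$. Given the pilot, $(n/k)\mathbb P(V_i>v)$ is approximately a sum of two exponentials, $d_1e^{-\eta v}+d_2e^{-\lambda v}$, where $\eta=\bar\gamma/\gamma$ and $\lambda=\eta(1+r)$.

To separate these two terms, associate with an analytic function $G$ the functions

$$\psi(v)=\frac{e^{v/2}}{2\pi}\int_{\mathbb R}G(it)e^{itv}\,dt,\qquad \psi(-\infty)=0,\qquad L(\lambda)=\lambda G(\lambda-1/2).$$

Averaging $\psi(V_i)$ turns each term $e^{-\lambda v}$ into $L(\lambda)$. Write $z_0=r_0+1/2$ and $z_1=r_1+1/2$. Then:

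- the variance of the average is governed by $G$ on the imaginary axis;
- the second-order bias is governed by $G$ on the segment $[z_0,z_1]$;
- the bias due to the remainder is governed by $G$ on the line $\operatorname{Re}z=z_1$;
- the useful signal is $G(1/2)$.

We therefore want $G$ to be of order 1 on the axis, of order $\delta$ on the segment and the line, and as large as possible at $1/2$. We take

$$G(z)=\delta\,e^{z^2}\cosh\left(\frac{2T}{\pi}\arccos\zeta(z)\right),\qquad \zeta(z)=\frac{\sin(\pi z/(2z_1))}{\sin(\pi z_0/(2z_1))},\tag{3.2}$$

for which $G(1/2)\asymp\delta^\omega$. Define $\mathbf S=(S_0,S_1)$ by

$$S_j=\frac{n}{kn_2}\sum_{i>n_1}\psi(V_i-j)-\bar d_2e^{-\bar\lambda j}L(\bar\lambda),\qquad j=0,1.$$

Let $\widehat\Gamma$ be $n^2/(k^2n_2)$ times the empirical covariance matrix of the pairs $(\psi(V_i),\psi(V_i-1))$.

The statistic $S_j$ estimates $d_1e^{-\eta j}L(\eta)$. Accordingly, for $\mathbf s=(s_0,s_1)$, put $\eta(\mathbf s)=\log(s_0/s_1)$ and $d_1(\mathbf s)=s_0/L(\eta(\mathbf s))$. Let $v(\mathbf s)$ be the root in $[\ell/2,\infty)$ of the following plug-in version of (1.1):

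$$\eta(\mathbf s)\,v=\ell+\log\frac{\bar\gamma\,d_1(\mathbf s)}{\eta(\mathbf s)-\bar\gamma}+R(v),\tag{3.3}$$

where

$$R(v)=\log\left(1+\frac{\bar d_2}{\bar c_1}\,\frac{1-\bar\gamma}{\bar\lambda-\bar\gamma}\,e^{-\bar rv}\right)-\log\left(1-\frac{\bar\mu}{y(v)}\right).$$

The estimator and its standard error are given by

$$\widehat\xi_\tau=y(v(\mathbf S)),\qquad \widehat s_\tau^{\,2}=\bar\gamma^2\,\nabla v(\mathbf S)^\top\widehat\Gamma\,\nabla v(\mathbf S).$$

Both are set to 1 if a step is undefined or if $\widehat s_\tau=0$.

**Theorem 1.** *Let $0<a\le a^\star$. There is a constant $C$, depending only on $a$ and the constants defining $\mathcal F$, such that for all large $n$:*

*(i) For every $\tau\in[1-M/n,1)$, one has $\operatorname{Err}_\tau(\widehat\xi_\tau,\widehat s_\tau)\le n^{-a}(\log n)^C$.*

*(ii) For every $F\in\mathcal F$, with probability at least $1-C/n$ and for all these levels,*

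$$\widehat s_\tau\le C\,\ell\,n^{-r_1/(1+2r_1)+a\omega}.$$

For comparison, the theorems of Daouia et al. (2023) use an effective sample size $k_n$ with $\sqrt{k_n}A(n/k_n)\to0$. When $c_2\ne0$ and $r<r_1$, this makes $k_n^{-1/2}$ of larger order than $n^{-r/(1+2r)}$. For small $a$, the interval of Theorem 1 is then shorter by a power of $n$, and it has a uniform polynomial bound on its coverage error. These gains use the stronger assumption (2.1).

## 4 The limits of Gaussian inference

The lower bound applies to any *p-value function*. By this we mean a family of statistics $H(x)\in[0,1]$, $x>0$, possibly randomized and nonincreasing in $x$. This covers nested confidence limits of any origin, including bootstrap and Bayesian limits. If $H(\xi_\tau)$ is within Kolmogorov distance $\delta$ of the uniform law under every $F\in\mathcal F$, then

$$\sup_{F\in\mathcal F}\left|\mathbb E_FH(\xi_\tau(F))-1/2\right|\le\delta.\tag{4.1}$$

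This single moment condition forces $H$ to be almost flat near the true value.

**Theorem 2.** *Let $P$ be the Pareto distribution with survival function $y^{-1/\gamma}$ on $[1,\infty)$, where $\gamma\in(\gamma_0,\gamma_1)$. There are $C$, $n_0$ and $\delta_0>0$, depending only on $\gamma$ and the constants defining $\mathcal F$, such that the following holds for $n\ge n_0$, $\delta\in[n^{-a^\star},\delta_0]$ and $\tau\in[1-M/n,1)$.*

*(i) Let $\Delta=\gamma\ell/(4T\sqrt k)$. Every p-value function satisfying (4.1) obeys*

$$\mathbb E_P\left[H(\xi_\tau e^{-\Delta})-H(\xi_\tau)\right]\le\delta^\omega T^C.$$

*(ii) Every Gaussian procedure with $\operatorname{Err}_\tau(\widehat\xi,\widehat s)\le\delta$ obeys*

$$\mathbb P_P\left(\widehat s\ge\ell\,n^{-r_1/(1+2r_1)}\,\delta^{-\omega}\,T^{-C}\right)\ge1-C/\sqrt T.$$

Taking $\delta=n^{-a}(\log n)^C$ shows that Theorem 1 is optimal up to logarithmic factors, at every level and for every $a\in(0,a^\star]$. The competing procedure may use the whole sample, any choice of thresholds, and any estimators of $b$, $\rho$ and the variance.

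## 5 The cost of estimating the second-order exponent

If the exponent is known or can be located accurately, the filter need only vanish at one point of the segment. For an integer $p\ge1$, let

$$G_p(z)=(\bar r+1/2-z)^p\,e^{z^2}\,\delta^{z/z_1}.$$

**Theorem 3.** *Let $0<a\le a^\star$.*

*(i) Replace $\mathcal F$ by the submodel in which $r\in[r_0,r_1]$ is known. Then Theorem 1 holds with $\omega_0$ in place of $\omega$, for the procedure that uses $\bar r=r$ and the filter $G_2$. Theorem 2 also holds with $\omega_0$ in place of $\omega$, even if accuracy is only required over the distributions with $c_2=0$.*

*(ii) In the full model, fix $\kappa>0$ and an integer $p\ge1+a/\kappa$. Use the filter $G_p$ if $\sqrt k\,|\bar d_2|\ge n^\kappa$, and the filter (3.2) otherwise. This procedure satisfies Theorem 1. Moreover, at every $F\in\mathcal F$ with $|c_2|(n/k)^{r_1-r}\ge n^{2\kappa}$, it satisfies Theorem 1(ii) with $\omega_0$ in place of $\omega$.*

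Up to logarithms, not knowing $\rho$ thus multiplies the worst-case standard error by $n^{a(\omega-\omega_0)}$. This price must be paid at Pareto distributions, and it can be avoided where the second-order term is clearly detectable.

When $r_0<r_1$, one has

$$\frac1{1+2r_1}<\omega<\frac1{1+2r_0}.$$

The first inequality is immediate from (1.2). The second holds because $t\mapsto\sin(xt)/\sin t$ increases on $(0,\pi/2]$ for $0<x<1$.

The upper value corresponds to undersmoothing. Moving a fixed kernel a distance $s$ further into the tail multiplies its transform by $e^{-sz}$. To gain a factor $\delta$ at $z_0$ one takes $s=T/z_0$, which reduces the signal by $\delta^{1/(1+2r_0)}$. Table 1 compares the three exponents.

| $(r_0,r_1)$ | Known $\rho$: $\omega_0$ | Unknown $\rho$: $\omega$ | Shifted fixed kernel |
|---|---|---|---|
| $(1/2,\,1)$ | 0.333 | 0.392 | 0.500 |
| $(1,\,2)$ | 0.200 | 0.250 | 0.333 |
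| $(1/2,\,2)$ | 0.200 | 0.352 | 0.500 |
| $(1/4,\,2)$ | 0.200 | 0.477 | 0.667 |

**Table 1:** Power of $1/\delta$ in the standard error at Gaussian error $\delta$.

The phenomenon is not specific to expectiles.

**Corollary 1.** *With the estimators given in Appendix C.3, Theorems 1–3 hold for the quantile $q_\tau$, with $\ell=\log(k/(n(1-\tau)))$, and for the tail index $\gamma$, with $\ell=1$.*

These results have limits. We have not matched the logarithmic factors, and we make no claim for $a>a^\star$. Theorem 2 concerns the accuracy of one-sided limits. It does not constrain intervals that are only required to be conservative, such as those of Zhou (2026), or only to have accurate two-sided coverage. Finally, the construction is designed to attain the exponent, and its numerical performance has not been studied.

## References

Bellini, F., Klar, B., Müller, A., Rosazza Gianin, E.: Generalized quantiles as risk measures. Insurance: Mathematics and Economics **54**, 41–48 (2014)

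Brown, H.J., Grabovsky, Y.: On feasibility of extrapolation of completely monotone functions. SIAM Journal on Mathematical Analysis **56** (2024)

Caeiro, F., Gomes, M.I., Henriques-Rodrigues, L.: Reduced-bias tail index estimators under a third-order framework. Communications in Statistics – Theory and Methods **38**, 1019–1040 (2009)

Caeiro, F., Gomes, M.I., Pestana, D.: Direct reduction of bias of the classical Hill estimator. Revstat **3**, 113–136 (2005)

Calonico, S., Cattaneo, M.D., Farrell, M.H.: On the effect of bias estimation on coverage accuracy in nonparametric inference. Journal of the American Statistical Association **113**, 767–779 (2018)

Carpentier, A., Kim, A.K.H.: Adaptive confidence intervals for the tail coefficient in a wide second order class of Pareto models. Electronic Journal of Statistics **8**, 2066–2110 (2014)

Cheng, S., Peng, L.: Confidence intervals for the tail index. Bernoulli **7**, 751–760 (2001)

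Csörgő, S., Deheuvels, P., Mason, D.: Kernel estimates of the tail index of a distribution. Annals of Statistics **13**, 1050–1077 (1985)

Daouia, A., Girard, S., Stupfler, G.: Estimation of tail risk based on extreme expectiles. Journal of the Royal Statistical Society, Series B **80**, 263–292 (2018)

Daouia, A., Stupfler, G., Usseglio-Carleve, A.: Bias-reduced and variance-corrected asymptotic Gaussian inference about extreme expectiles. TSE Working Paper 1444 (2023)

Drees, H.: Minimax risk bounds in extreme value theory. Annals of Statistics **29**, 266–294 (2001)

Feuerverger, A., Hall, P.: Estimating a tail exponent by modelling departure from a Pareto distribution. Annals of Statistics **27**, 760–781 (1999)

Girard, S., Stupfler, G., Usseglio-Carleve, A.: On automatic bias reduction for extreme expectile estimation. Statistics and Computing **32**, 64 (2022)

Haeusler, E., Segers, J.: Assessing confidence intervals for the tail index by Edgeworth expansions for the Hill estimator. Bernoulli **13**, 175–194 (2007)

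Hall, P.: Effect of bias estimation on coverage accuracy of bootstrap confidence intervals for a probability density. Annals of Statistics **20**, 675–694 (1992)

Hall, P., Welsh, A.H.: Best attainable rates of convergence for estimates of parameters of regular variation. Annals of Statistics **12**, 1079–1084 (1984)

Low, M.G.: Bias-variance tradeoffs in functional estimation problems. Annals of Statistics **23**, 824–835 (1995)

Newey, W.K., Powell, J.L.: Asymmetric least squares estimation and testing. Econometrica **55**, 819–847 (1987)

Padoan, S.A., Stupfler, G.: Joint inference on extreme expectiles for multivariate heavy-tailed distributions. Bernoulli **28**, 1021–1048 (2022)

Polyanskiy, Y., Suresh, A.T., Wu, Y.: Sample complexity of population recovery. Proceedings of the Conference on Learning Theory (2017)

Sasaki, Y., Wang, Y.: On uniform confidence intervals for the tail index and the extreme quantile. Journal of Econometrics **244** (2024). arXiv:2210.05074

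Zhou, Z.: Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077 (2026)

Ziegel, J.F.: Coherence and elicitability. Mathematical Finance **26**, 901–918 (2016)

## Appendix A Accuracy of the pilot estimators

Put $\eta=\bar\gamma/\gamma$, $\lambda=\eta(1+r)$, $d_1=c_1(n/k)^{1-\eta}$ and $d_2=c_2(n/k)^{1-\lambda}$.

**Lemma 1.** *For every $F\in\mathcal F$, the following holds with probability at least $1-C/n$. The pilot exists, $d_1\asymp1$, $|d_2|\asymp|c_2|(k/n)^r$, $\bar\mu=O(1)$, and*

$$\frac nk\overline F(y(v))=d_1e^{-\eta v}+d_2e^{-\lambda v}+O\left(k^{-1/2}e^{-(1+r_1)\eta v}\right)\quad\text{uniformly in }v\in\mathbb R,\tag{A1}$$

$$|\eta-1|+|d_1-\bar c_1|+|d_2-\bar d_2|+|d_2||\lambda-\bar\lambda|=\widetilde O(k^{-1/2}),\tag{A2}$$

$$n^{-\gamma}|\bar\mu-\mu|=\widetilde O(k^{-1/2-a^\star}).\tag{A3}$$

*Proof.* Apply Bernstein's inequality to the uniform empirical process at the points $j/n$, and use monotonicity between them. With probability at least $1-C/n$,

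$$|\overline F_{n_1}-\overline F|\le C\left(\sqrt{\overline F\log n/n}+\log n/n\right)\quad\text{on }\mathbb R.$$

Since $\overline F(y)\le3My^{-1/\gamma}$ for $y\ge1$, the true $\vartheta$ then satisfies (3.1) for large $n$. So the pilot exists, and $|S_\vartheta-S_{\bar\vartheta}|$ is at most the sum of the right-hand sides of (3.1) at $\vartheta$ and $\bar\vartheta$.

At $y=(n/k)^{\max(\gamma,\bar\gamma)}$, this sum is $o(k/n)$. At this point each of $S_\vartheta(y)$ and $S_{\bar\vartheta}(y)$ is equivalent to its leading term, and one of them has order $k/n$. Hence both do, which gives $\eta=1+O(1/\log n)$.

The orders of $d_1$ and $d_2$ follow, and so does (A1) when $y(v)\ge1$. For $0<y<1$, inequality (2.1) holds trivially with $1+2M$ in place of $M$. Thus (A1) holds for all $v$.

The same comparison at the points $y(v)$, $0\le v\le1$, shows that

$$(d_1-\bar c_1)e^{-v}+d_1(\eta-1)\frac{e^{-\eta v}-e^{-v}}{\eta-1}+(d_2-\bar d_2)e^{-\bar\lambda v}+d_2(\lambda-\bar\lambda)\frac{e^{-\lambda v}-e^{-\bar\lambda v}}{\lambda-\bar\lambda}$$

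is $\widetilde O(k^{-1/2})$ on $[0,1]$. The quotients are read as derivatives when the exponents coincide. The exponents are bounded, and $\{1,\eta\}$ is at distance at least $r_0/2$ from $\{\lambda,\bar\lambda\}$. On this compact set of exponents, the four functions are linearly independent and vary continuously. The supremum norm therefore controls the four coefficients uniformly, which proves (A2).

By (A2), $n^\gamma/2\le n^{\bar\gamma}\le2n^\gamma$. Thus $\bar\mu$ lies between the clipped averages with these two deterministic upper limits. Each clipped variable has bias $O(n^{-1/2}+n^{\gamma-1})$, variance $\widetilde O(1+n^{2\gamma-1})$ and range $O(\sqrt n+n^\gamma)$. Bernstein's inequality gives $|\bar\mu-\mu|=\widetilde O(n^{-1/2}+n^{\gamma-1})$ with the required probability. As $\mu$ is bounded over $\mathcal F$, so is $\bar\mu$. Finally, (A3) follows from $n^{-1/2}=k^{-1/2-1/(4r_1)}$, from (2.2), and from $a^\star<1/2$. □

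## Appendix B Detailed calculations for the filters

Let $\Sigma=[z_0,z_1]\cup\{\operatorname{Re}z=z_1\}$, and define

$$u(z)=\frac2\pi\operatorname{Re}\arcsin\zeta(z)=\frac2\pi\arcsin\frac{|\zeta(z)+1|-|\zeta(z)-1|}{2}.\tag{B1}$$

This function is continuous on $\mathbb C$ and harmonic on $\{0<\operatorname{Re}z<z_1\}\setminus\Sigma$. It equals 0 on the imaginary axis, and it equals 1 on $\Sigma$, where $\zeta\ge1$. It is thus the harmonic measure of $\Sigma$ in the slit strip, and $u(1/2)=\omega$. Also, $u(-z)=-u(z)$ and $u(2z_1-z)=u(z)$.

We shall use the following inequalities, valid for real $t$:

$$u(x+it)\ge x/z_1\quad(0\le x\le z_1),\qquad u(x+it)\le u(x)\quad(0\le x<z_0).\tag{B2}$$

To check them for $0<x<z_1$, put $\sigma=\sin(\pi z_0/(2z_1))$, $\phi=\pi x/(2z_1)$ and $w=\pi t/(2z_1)$. Then $\zeta=X_1+iX_2$, with $X_1=\sin\phi\cosh w/\sigma>0$ and $X_2=\cos\phi\sinh w/\sigma$. For $\beta\in(0,\pi/2)$, the difference $\operatorname{Re}\arcsin\zeta-\beta$ has the sign of

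$$X_1^2/\sin^2\beta-X_2^2/\cos^2\beta-1.$$

For $\beta=\phi$, this equals $\sigma^{-2}-1\ge0$. For $\sin\beta=\sin\phi/\sigma$, it equals $\sinh^2w\,\{1-\cos^2\phi/(\sigma^2-\sin^2\phi)\}\le0$. This proves (B2).

**Lemma 2.** *For large $T$, the filter (3.2) has the following properties.*

*(i) The function $\psi$ is real and smooth, and*

$$|\psi(v)|+|\psi'(v)|\le C\min\left\{\delta^{-\omega},\ e^{v/2},\ \delta e^{(1+r_1)v-|v|/T}\right\}.$$

*Moreover, $\int\psi'(v)e^{-\lambda v}dv=L(\lambda)$ for $0<\lambda<1+r_1+1/T$.*

*(ii) For real $t_0$ and $t_1$, $\int\{t_0\psi(v)+t_1\psi(v-1)\}^2e^{-v}dv\asymp t_0^2+t_1^2$.*

*(iii) For real $\lambda$ with $|\lambda-1|\le1/T$, one has $L(\lambda)\asymp\delta^\omega$, $(\log L)'(\lambda)=O(T)$ and $(\log L)''(\lambda)=O(T^2)$.*

*(iv) Within distance $T^{-2}/2$ of $[1+r_0,1+r_1]$, one has $|L|+|L'|\le CT^2\delta$.*

*The filter $G_p$ satisfies (i)–(iii) with $\omega_0$ in place of $\omega$. It also satisfies $|L(\lambda)|\le C|\lambda-\bar\lambda|^p$ for $1\le\lambda\le2+r_1$.*

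*Proof.* The two boundary values of $\arccos$ on $[1,\infty)$ are opposite, and $\cosh$ is even. Hence $G$ is analytic wherever $\zeta(z)\notin(-\infty,-1]$, and in particular on $-z_0<\operatorname{Re}z<2z_1$. It is real on the real axis. The argument of $\cosh$ has real part $T(1-u(z))\ge0$, so

$$|G(z)|\le|e^{z^2}|\,\delta^{u(z)},\qquad |G(it)|\ge e^{-t^2}\delta\sinh T\ge e^{-t^2}/4.\tag{B3}$$

In the integral defining $\psi$, move the contour to $\operatorname{Re}z=-1/2$, $0$ and $z_1\pm1/T$ in turn. By (B2) and the symmetries of $u$, the factor $\delta^{u(z)}$ is at most $\delta^{-\omega}$, $1$ and $C\delta$ on these lines. This gives the bounds in (i). The identity in (i) follows by Laplace inversion and integration by parts.

By Plancherel's theorem, the integral in (ii) equals

$$\frac1{2\pi}\int|G(it)|^2\,|t_0+t_1e^{-1/2-it}|^2dt,$$

so (ii) follows from (B3).

For real $z$ near $1/2$, one has $G(z)=\delta e^{z^2}\cosh(T(1-u(z)))$, with $u$ smooth and less than 1. This gives (iii).

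The argument of the last arcsine in (B1) is locally Lipschitz in $z$ and equals 1 on $[z_0,z_1]$. Therefore $1-u\le C/T$ within distance $T^{-2}$ of this segment, and $|G|\le C\delta$ there. Cauchy's estimate gives (iv).

For $G_p$, the same arguments apply with $|G_p(x+it)|\le C(1+|t|)^pe^{-t^2}\delta^{x/z_1}$ for bounded $x$, and with $|G_p(it)|\ge z_0^pe^{-t^2}$. The last assertion is immediate from the definition. □

## Appendix C Proofs of the main results

### C.1 Proof of Theorem 1

We condition on the first part of the sample and work on the event of Lemma 1. Put $\varepsilon=k^{-1/2}\delta^{-\omega}$, so that $\varepsilon\le\delta$ by (2.3). Let $\mathbf m=(m_0,m_1)$, where $m_j=d_1e^{-\eta j}L(\eta)\asymp\delta^\omega$. Then $\eta(\mathbf m)=\eta$ and $d_1(\mathbf m)=d_1$.

*Step 1: Bias.* We have $\mathbb E\psi(V_i-j)=\int\psi'(v)\overline F(y(v+j))\,dv$. Set $L_j(\lambda)=e^{-\lambda j}L(\lambda)$. By (A1), Lemma 2(i) and $|\eta-1|=o(T^{-2})$,

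$$\mathbb ES_j-m_j=(d_2-\bar d_2)L_j(\bar\lambda)+d_2\{L_j(\lambda)-L_j(\bar\lambda)\}+O(k^{-1/2}T\delta).\tag{C1}$$

The segment between $\lambda$ and $\bar\lambda$ lies in the range of Lemma 2(iv). Hence (A2) gives

$$\mathbb ES_j-m_j=\widetilde O(k^{-1/2}\delta).\tag{C2}$$

Note that $\bar\lambda$ need not be close to $\lambda$.

*Step 2: Fluctuations.* For a unit vector $\mathbf t$, let $\psi_{\mathbf t}(v)=t_0\psi(v)+t_1\psi(v-1)$. Integrating $(\psi_{\mathbf t}^2)'$ against (A1) and using Lemma 2(i), we find

$$\frac nk\mathbb E\psi_{\mathbf t}(V_i)^2=d_1\eta\int\psi_{\mathbf t}(v)^2e^{-\eta v}dv+O(|d_2|+k^{-1/2}).$$

Replacing $\eta$ by 1 in the integral changes it by $O(|\eta-1|T^2)=o(1)$. By Lemma 2(ii), the right-hand side therefore has order 1. Also, $\mathbb E\psi_{\mathbf t}(V_i)=O(k/n)$. So both eigenvalues of $\Gamma=\operatorname{Cov}(\mathbf S)$ have order $1/k$.

Each summand of $\mathbf S$ is bounded by $C\delta^{-\omega}/k=C\varepsilon k^{-1/2}$. By the Berry–Esseen theorem, every standardized linear combination of $S_0$ and $S_1$ is within Kolmogorov distance $C\varepsilon$ of the Gaussian law.

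Apply Bernstein's inequality to the summands and to their squares and products. Together with (C2), it shows that with probability at least $1-C/n$,

$$\mathbf S-\mathbb E\mathbf S=\widetilde O(k^{-1/2}),\qquad S_j/m_j-1=\widetilde O(\varepsilon),\qquad \widehat\Gamma-\Gamma=\widetilde O(\varepsilon/k).\tag{C3}$$

This event does not depend on $\tau$.

*Step 3: The expectile equation.* Equations (1.1) and (2.1) give $\xi_\tau\asymp\theta^{-\gamma}\ge cn^\gamma$. Write $\xi_\tau=y(v_\tau)$, so that $\eta v_\tau=\ell+O(1)$. Integrating (A1) over $(\xi_\tau,\infty)$ turns (1.1) into

$$\eta v_\tau=\ell+\log\frac{\bar\gamma d_1}{\eta-\bar\gamma}+\log\left(1+\frac{d_2}{d_1}\frac{\eta-\bar\gamma}{\lambda-\bar\gamma}e^{-(\lambda-\eta)v_\tau}+O(k^{-1/2-r_1})\right)-\log\left(1-\frac\mu{\xi_\tau}\right).$$

We compare the last two terms with $R(v_\tau)$. Both $\lambda-\eta$ and $\bar r$ are at least $r_0\min(1,\eta)$, and $v_\tau\ge\log k-O(1)$. By (A2) and the mean value theorem, the second-order terms differ by

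$$\widetilde O(k^{-1/2})\,(1+v_\tau)e^{-r_0\min(1,\eta)v_\tau}=\widetilde O(k^{-1/2-r_0}).$$

By (A3), the terms involving the mean differ by $\widetilde O(k^{-1/2-a^\star})$.

On $[\ell/2,\infty)$ we have $|R|+|R'|+|R''|\le Ce^{-c\ell}$. Thus (3.3) has a unique root whenever $|s_j/m_j-1|\le(\log n)^{-2}$ for $j=0,1$. Since $k^{-1/2-a^\star}\le\delta\varepsilon$ by (2.3), we obtain

$$v(\mathbf m)=v_\tau+\widetilde O(\delta\varepsilon).\tag{C4}$$

*Step 4: Linearization.* Regard the root of (3.3) as a function of $(\eta,\log d_1)$. Implicit differentiation gives

$$\frac{\partial v}{\partial\log d_1}=\frac1{\eta-R'(v)},\qquad \frac{\partial v}{\partial\eta}=-\frac{v+(\eta-\bar\gamma)^{-1}}{\eta-R'(v)},$$

and the second derivatives are $O(\ell)$.

Let $f(\mathbf x)=v(m_0(1+x_0),m_1(1+x_1))$ for $\|\mathbf x\|\le(\log n)^{-2}$. By Lemma 2(iii), the Hessian of $f$ is $O(\ell T^2)$, and

$$\partial_0f(0)+\partial_1f(0)=1+o(1),\qquad \partial_1f(0)=\ell(1+o(1))+O(T).$$

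The second relation bounds the gradient from below when $\ell/T$ is large, and the first does so otherwise. Hence $c\ell/\log n\le\|\nabla f(0)\|\le C\ell$.

Put $\sigma_\tau^2=\nabla v(\mathbf m)^\top\Gamma\,\nabla v(\mathbf m)$, so that $\sigma_\tau\asymp\varepsilon\|\nabla f(0)\|$. On the event (C3), Taylor's formula, (C2) and (C4) give

$$\frac{v(\mathbf S)-v_\tau}{\sigma_\tau}=Z+\widetilde O(\delta+\varepsilon),\qquad \frac{\widehat s_\tau}{\bar\gamma\sigma_\tau}=1+\widetilde O(\varepsilon),$$

where $Z=\nabla v(\mathbf m)^\top(\mathbf S-\mathbb E\mathbf S)/\sigma_\tau=\widetilde O(1)$. Consequently,

$$\log(\widehat\xi_\tau/\xi_\tau)/\widehat s_\tau=Z+\widetilde O(\delta)\qquad\text{and}\qquad \widehat s_\tau\le C\ell\varepsilon.$$

The Berry–Esseen bound of Step 2 applies to $Z$. Integrating over the first part of the sample completes the proof. □

### C.2 Proof of Theorem 2

In this proof, constants may depend on $\gamma$ but not on $\delta$, and $n$ and $T$ are large. Put $V=\gamma^{-1}\log Y-\log(n/k)$.

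*Step 1: A path along which the expectile moves.* Let $h_0=-1/T$. For $h\in[h_0,0]$, set $\eta=1-h/\sqrt k$. Let $F_h$ agree with $P$ on $\{V\le0\}$ and satisfy $\mathbb P_h(V>v)=(k/n)e^{-\eta v}$ for $v\ge0$. Thus $F_0=P$.

Write $\mu_h$ for the mean of $F_h$, $x_h$ for its expectile at level $\tau$, and $v_h$ for the value of $V$ at $Y=x_h$. The family is stochastically increasing in $h$, so these quantities are nondecreasing. Equation (1.1) reads

$$\eta v_h=\ell+\log\frac{\gamma}{\eta-\gamma}-\log\left(1-\frac{\mu_h}{x_h}\right)=\ell+O(1).$$

Subtracting the equation at $h=0$ from the one at $h=h_0$ gives

$$\eta v_{h_0}-v_0\le\log(1-\mu_0/x_0)-\log(1-\mu_0/x_{h_0})\le v_0-v_{h_0}.$$

Hence $2(v_0-v_{h_0})\ge(\eta-1)v_{h_0}\ge\ell/(2T\sqrt k)$, that is,

$$x_{h_0}\le x_0e^{-\Delta}.\tag{C5}$$

*Step 2: Perturbations that preserve the expectile.* Fix $h$. For complex $z$ with $\operatorname{Re}z>0$, define

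$$g_z(Y)=e^{-(z-1/2)\eta V}\mathbb 1\{V>0\}-\frac{\mathbb 1\{-1<V\le0\}}{(z+1/2)(e-1)}.$$

Then $\mathbb E_hg_z=0$, and $\mathbb E_h|g_z|^2\le Ck/(n\operatorname{Re}z)$ when $\operatorname{Re}z\le z_1$. The functions $g_z$ with $z\in\Sigma\cup\{1/2\}$ are uniformly bounded. Put

$$J(z)=\mathbb E_h\left[\{(Y-x_h)_++\theta Y\}\,g_z(Y)\right],\qquad \chi(z)=J(z)/J(1/2).$$

Let $\varphi=\mathbb E_h(Y-x_h)_+$. Since $\mathbb E_h[Yg_{1/2}]\ge0$, we have $J(1/2)\ge\varphi$. For $z\in\Sigma$, we have $|g_z|\le Ck^{-r_0}$ on $\{Y>x_h\}$. Furthermore,

$$\theta\le2\varphi/x_h,\qquad x_h\ge cn^\gamma,\qquad \mathbb E_h|Yg_z|\le C(k/n)^{1-\gamma}.$$

By (2.2) and (2.3), it follows that

$$|\chi(z)|\le C\{k^{-r_0}+(k/n)k^{-\gamma}\}\le Ck^{-a^\star}\le C\delta^{1-\omega},\qquad z\in\Sigma.\tag{C6}$$

For $z\in\Sigma$, let $g$ be the real or the imaginary part of $g_z-\chi(z)g_{1/2}$. Set $dF_{h,t}=(1+tk^{-1/2}g)\,dF_h$ for $|t|\le1$. This is a probability distribution. Equation (1.1) is linear in the distribution, so by the choice of $\chi$, the expectile of $F_{h,t}$ is exactly $x_h$.

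We check that $F_{h,t}\in\mathcal F$ for $|t|\le t_0$, where $t_0\in(0,1/e]$ is a constant. For $v\ge0$, the quantity $(n/k)\mathbb P_{h,t}(V>v)$ is the sum of two terms. The first is a constant $1+O(|t|k^{-1/2})$ times $e^{-\eta v}$. The second is the real or imaginary part of

$$tk^{-1/2}\,\frac{e^{-(z+1/2)\eta v}}{z+1/2}.$$

The first term is the leading term of (2.1), with tail index $\gamma/\eta$ and $c_1=1+o(1)$. If $z\in[z_0,z_1)$, the second is the second-order term, with $r=z-1/2$ and $|c_2|\le2|t|$. If $\operatorname{Re}z=z_1$, we take $c_2=0$ and count it as remainder.

For $-\log(n/k)\le v<0$, one has $(n/k)\mathbb P_{h,t}(V>v)=e^{-v}+O(|t|k^{-1/2})$, and $|e^{-v}-e^{-\eta v}|\le|h|k^{-1/2}|v|e^{-\eta v}$. In both ranges of $v$, the remainder is thus at most

$$C(|h|+|t|)\,k^{-1/2}e^{-(1+r_1)\eta v}.$$

On the same scale, (2.1) allows $M(1+o(1))k^{-1/2}e^{-(1+r_1)\eta v}$. Membership follows for $t_0$ small and $T$ large.

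*Step 3: The filter defined by the procedure.* Let

$$D(z)=k^{-1/2}\,\mathbb E_h\left[H(x_h)\sum_{i=1}^ng_z(Y_i)\right].$$

This function is analytic for $\operatorname{Re}z>0$. By the Cauchy–Schwarz inequality, $|D(z)|\le C(\operatorname{Re}z)^{-1/2}$ when $\operatorname{Re}z\le z_1$.

For $g$ as in Step 2, consider the polynomial

$$\Pi(t)=\mathbb E_h\left[H(x_h)\prod_{i=1}^n\left(1+tk^{-1/2}g(Y_i)\right)\right].$$

For complex $t$, the Cauchy–Schwarz inequality gives $|\Pi(t)|\le(1+C|t|^2/n)^{n/2}$. Its coefficients are therefore bounded by a constant.

By (4.1) and Step 2, $|\Pi-1/2|\le\delta$ on $[-t_0,t_0]$. The truncation of $\Pi-1/2$ at degree $\lceil T\rceil$ is then bounded by $C\delta$ on this interval. By Bernstein's inequality for polynomials, a polynomial of degree $N$ bounded by 1 on $[-1,1]$ has derivative at most $N$ in modulus at 0. Hence $|\Pi'(0)|\le CT\delta$.

Applying this to both the real and imaginary parts, and using (C6), we obtain

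$$|D(z)|\le B:=C\{T\delta+\delta^{1-\omega}|D(1/2)|\},\qquad z\in\Sigma,$$

where we may take $C\ge1$, so that $B\ge\delta$.

*Step 4: Continuation to $z=1/2$.* The function $\log|D|-u\log B$ is subharmonic and bounded above on $\{1/T<\operatorname{Re}z<z_1\}\setminus\Sigma$. It is at most 0 on $\Sigma$. On the line $\operatorname{Re}z=1/T$, (B2) gives $0\le u\le C/T$, so the function is at most $\log(C\sqrt T)$ there. The Phragmén–Lindelöf principle yields

$$|D(z)|\le C\sqrt T\,B^{u(z)}.\tag{C7}$$

Write $|D(1/2)|=\delta^\omega X$. At $z=1/2$, inequality (C7) becomes $X\le C\sqrt T(T+X)^\omega$. Since $\omega<1$, this gives $X\le T^C$, and so $B\le\delta T^C$.

On the disc $|z-1/2|\le1/T$, we have $u(z)\ge\omega-C/T$. By (C7) and Cauchy's estimate,

$$|D(1/2)|+|D'(1/2)|\le\delta^\omega T^C.$$

The score of the path $h\mapsto F_h^{\otimes n}$ is

$$\Lambda_h=\frac1{\eta\sqrt k}\sum_{i=1}^n(\eta V_i-1)\mathbb 1\{V_i>0\}.$$

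Since $(\eta V-1)\mathbb 1\{V>0\}=-(g_z+\partial_zg_z)|_{z=1/2}$, we conclude that

$$|\mathbb E_h[H(x_h)\Lambda_h]|\le\delta^\omega T^C\qquad\text{for all }h\in[h_0,0].\tag{C8}$$

*Step 5: Integration along the path.* Given $V>0$, the variable $\eta V$ is standard exponential. It follows that $\mathbb E_he^{\pm\Lambda_h}\le(1+C/n)^n$, and hence that $\mathbb E_h[|\Lambda_h|\mathbb 1\{|\Lambda_h|>2T\}]\le C\delta$.

Put $\mathcal H(h)=\mathbb E_hH(x_{h_0})-1/2+\delta$. By (4.1), $\mathcal H(h_0)\le2\delta$. The variable $H(x_{h_0})-H(x_h)$ takes values in $[0,1]$, and by (4.1) its expectation under $F_h$ is at most $\mathcal H(h)$. Using (C8), we get

$$\mathcal H'(h)=\mathbb E_h[H(x_h)\Lambda_h]+\mathbb E_h[\{H(x_{h_0})-H(x_h)\}\Lambda_h]\le\delta^\omega T^C+2T\,\mathcal H(h)+C\delta.$$

The interval $[h_0,0]$ has length $1/T$, so Gronwall's inequality gives $\mathcal H(0)\le\delta^\omega T^C$ for a larger $C$. Now $\mathbb E_P[H(x_{h_0})-H(x_0)]\le\mathcal H(0)$. Together with (C5) and the monotonicity of $H$, this proves (i).

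*Step 6: Gaussian procedures.* Take $H(x)=\Phi(\log(\widehat\xi/x)/\widehat s)$, which satisfies (4.1). With $Z=\log(\widehat\xi/\xi_\tau)/\widehat s$, part (i) states that

$$\mathbb E_P[\Phi(Z+\Delta/\widehat s)-\Phi(Z)]\le\delta^\omega T^{C_1}$$

for some $C_1$. Let $t=\delta^\omega T^{C_1+2}$, which is at most 1 for large $T$. On the event $\{|Z|\le\sqrt{\log T},\ \widehat s\le\Delta/t\}$, the integrand is at least $ct/T$. This event therefore has probability at most $C/T$.

Moreover, $\mathbb P_P(|Z|>\sqrt{\log T})\le C/\sqrt T$, because $Z$ is within Kolmogorov distance $\delta$ of the Gaussian law. So $\widehat s>\Delta/t$ with probability at least $1-C/\sqrt T$. This proves (ii). □

### C.3 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The proof of Theorem 1 uses Lemma 2(iv) only to bound the second-order term, and it is conditional on the pilot. It therefore applies to $G_p$, with $\omega_0$ in place of $\omega$, whenever (C2) holds. Since $L(\bar\lambda)=0$ for this filter, (C1) shows that it suffices to verify

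$$|d_2||\lambda-\bar\lambda|^p=\widetilde O(k^{-1/2}\delta).$$

In case (i), $|\lambda-\bar\lambda|=(1+r)|\eta-1|=\widetilde O(k^{-1/2})$. The bound holds with $p=2$, because $k^{-1/2}\le\delta$.

In case (ii), suppose that $\sqrt k|\bar d_2|\ge n^\kappa$. Then (A2) gives $|d_2|\ge|\bar d_2|/2$ and $|\lambda-\bar\lambda|=\widetilde O(n^{-\kappa})$. The left-hand side is thus $\widetilde O(k^{-1/2}n^{-\kappa(p-1)})$, as required. Furthermore, $\sqrt k|d_2|\asymp|c_2|(n/k)^{r_1-r}$. If the last quantity is at least $n^{2\kappa}$, the filter $G_p$ is selected on the event of Lemma 1.

For the lower bound in (i), repeat Appendix C.2 with $\Sigma=\{\operatorname{Re}z=z_1\}$ and $u(z)=\operatorname{Re}z/z_1$. All the distributions used then have $c_2=0$, and $u(1/2)=\omega_0$. Inequality (C6) holds with $\omega_0$ by (2.3). □

*Proof of Corollary 1.* For the quantile, replace (3.3) by

$$\eta(\mathbf s)v=\ell+\log d_1(\mathbf s)+\log\left(1+(\bar d_2/\bar c_1)e^{-\bar rv}\right).$$

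Expansion (A1) also holds for left limits, and $\overline F(q_\tau)\le1-\tau\le\overline F(q_\tau-)$. This gives (C4). The rest of Appendix C.1 is unchanged, apart from the omission of the terms involving the mean and $\eta-\bar\gamma$. In Appendix C.2, take $J(z)=\mathbb E_h[\mathbb 1\{Y>x_h\}g_z]$. Then $|\chi|\le Ck^{-r_0}$, the perturbations preserve the quantile, and (C5) follows from $\eta v_h=\ell$.

For the tail index, use the estimator $\bar\gamma/\eta(\mathbf S)$, with the delta-method standard error of its logarithm. Step 3 of Appendix C.1 is not needed. In Step 4, the gradient has order 1 and the Hessian is bounded. In Appendix C.2, take $x_h=\gamma/\eta$ and $\chi=0$. The perturbations preserve the tail index, and (C5) follows from $\log(1+1/(T\sqrt k))\ge\Delta$. □
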